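\documentclass{article}
\usepackage{fullpage}
\usepackage{charter}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{alemma}{Lemma}[section]
\newtheorem{atheorem}{Theorem}[section]
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\win}{win}

\title{Certain Predictions for Nearest Neighbor Classifiers:\\
From Boundary Sets to a Single Table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training set with missing values stands for exponentially many complete
ones, and a classifier may predict differently on each. Karla\v{s} et al.\
proved that, for the $K$-nearest neighbor (KNN) classifier, one can
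efficiently \emph{check} whether all these possible worlds give the same
prediction and \emph{count} the worlds that give each prediction. In this
paper, we present a simpler proof. For constant $K$ and a constant number of
labels, the counting bound follows from one double-counting identity, which
updates one table of constant size. Storing that table label by label
recovers, and in several regimes improves, the original bounds for arbitrary
$K$ and any number of labels. For two labels, checking is one comparison of
two order statistics.
\end{abstract}

\section{Introduction}

Machine learning (ML) models are routinely trained on data with missing
values. Recovering those values is costly, so it is useful to know whether
they affect a prediction at all. Karla\v{s} et al.~\cite{K} showed that this
can be decided, and even quantified, in near-linear time for nearest neighbor
classifiers. This paper asks: \emph{How little machinery does their theorem
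need?}

\stitle{\emph{Certain Predictions (CP).}}
In database theory, an answer is certain if it holds in every completion of
the data~\cite{AHV}. The authors of~\cite{K} apply this notion to
classification through two queries about a test example and a label:
\begin{itemize}
\item[\textbf{(Q1)}] \textbf{Checking Query.} Does every possible world
predict this label?
\item[\textbf{(Q2)}] \textbf{Counting Query.} How many possible worlds
predict it?
\end{itemize}

\stitle{\emph{The Existing Proof.}}
Their SortScan algorithm for Q2 partitions the worlds into \emph{boundary
sets} according to the $K$-th neighbor. It splits each boundary set by the
votes cast and factors each part over the labels. It evaluates the factors by
a dynamic program over the training examples. This takes quadratic time, so a
second recurrence, maintained in a binary tree, is introduced to reach
near-linear time. A third recurrence handles many labels. Their MinMax
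algorithm for Q1 rests on a partial order of worlds and a case analysis of how
the set of neighbors can change.

\stitle{\emph{A Shorter Route.}}
We run the classifier on all worlds at once, revealing the data from nearest
to farthest, and record only \emph{how many worlds currently hold each tally
of votes}. This record contains enough information to update itself. When the
scan ends, it is the answer to Q2.

\emph{\underline{Discussion}: Relationship with earlier techniques.}
The update identity is a vector form of a recurrence from probabilistic
ranking~\cite{CYQ,B}, where it counts the objects preceding a given one. What
we add is to index it by label tallies and to stop each world at its $K$-th
vote, so that the recurrence evaluates the classifier by itself. For Q1 we
combine the extreme similarities used in~\cite{K} with a description of the
binary vote found in Angiulli and Fassetti~\cite{AF}. Both borrowed facts are
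proved here in the form we need.

\paragraph*{Summary of Contributions}
\begin{itemize}
\item[\textbf{(C1)}] For constant $K$ and a constant number of labels, we
derive the near-linear bound from one identity. The proof needs no boundary
sets, no factorization over labels, no dynamic program over examples, and no
tree.
\item[\textbf{(C2)}] For arbitrary parameters, the same identity gives a
single bound that implies both general bounds of~\cite{K}. Here we keep their
splitting by label and by the winner's vote count, but again need neither the
dynamic program over examples nor the tree.
\item[\textbf{(C3)}] For two labels, we give a closed-form answer to Q1 that
takes linear time for every $K$.
\end{itemize}
The data cleaning application in~\cite{K} is a separate contribution, which we
do not revisit.

\paragraph*{Paper Organization}
Section~\ref{sec:cp} fixes the model. Section~\ref{sec:alg} states the theorem
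and gives the algorithms with their running times. Section~\ref{sec:related}
discusses related work and Section~\ref{sec:concl} concludes.
Appendices~\ref{app:tt} and~\ref{app:os} contain the complete correctness
proofs.

\section{Certain Prediction (CP)}\label{sec:cp}

We recall the setting of~\cite{K}, writing $[L]=\{1,\dots,L\}$, with $L\ge2$,
for the set of labels.

\paragraph*{Data Model}
Labels are known, and each feature vector is known up to finitely many
alternatives.

\begin{definition}[Incomplete Dataset and Possible Worlds]
An \emph{incomplete dataset} $\D$ is a list of $N$ pairs $(\C_i,y_i)$, where
$y_i\in[L]$ and $\C_i$ is a nonempty set of at most $M$ feature vectors,
called \emph{candidates}. A \emph{possible world} $D$ picks one candidate from
each $\C_i$ and gives it the label $y_i$.
\end{definition}

Candidates from different sets are treated as distinct, so there are
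$\prod_i|\C_i|\le M^N$ worlds.

\paragraph*{The Two Queries}
Let $\mathcal{A}_D(t)$ be the label that the classifier trained on $D$ assigns
to a test example $t$.

\begin{definition}[Q1 and Q2]
$Q1(\D,t,l)$ is true if and only if $\mathcal{A}_D(t)=l$ for every world $D$.
$Q2(\D,t,l)$ is the number of worlds $D$ with $\mathcal{A}_D(t)=l$.
\end{definition}

Comparing $Q2(\D,t,l)$ with $\prod_i|\C_i|$ answers Q1, so every bound for Q2
also holds for Q1.

\stitle{\emph{Cost Model.}}
As in~\cite{K}, a similarity evaluation, a comparison, or an arithmetic
operation on counts is one step. All our counts are integers of size at most
$M^N$, so the bit complexity is polynomial as well. Our only divisions are
exact divisions by integers between $1$ and $M$.

\section{Simple Solutions for CP Queries}\label{sec:alg}

\stitle{\emph{$K$-Nearest Neighbor Classifiers.}}
Fix $t$ and $1\le K\le N$. Each candidate $x$ has a similarity $s(x)$ to $t$.
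As in~\cite{K}, ties are broken by a fixed order of the candidates, so we
treat the similarities as distinct. In a world, the $K$ most similar picks
each vote for their label. A \emph{tally} is a vector
$\gamma\in\mathbb{Z}_{\ge0}^L$ of vote counts. We write
$|\gamma|=\sum_l\gamma_l$, and $e_l$ for the tally with a single vote for $l$.
The prediction $\win(\gamma)$ is the label with the most votes, the smallest
such label in case of a tie.\footnote{Any fixed priority among labels reduces
to this one by renaming. If a tied vote should instead predict nothing, omit
tied tallies from all sums, use $c-1$ in both products of~\eqref{eq:vote}, and
in Section~\ref{sec:os} give the queried label the name $2$.}

\stitle{\emph{Summary of Results.}}
We prove the main result of~\cite{K} in the following form.

\begin{theorem}\label{thm:main}
For the KNN classifier, the following hold.
\begin{enumerate}
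\item[(i)] For constant $K$ and $L$, Q1 and Q2 can be answered for all labels
in time $O(NM\log NM)$.
\item[(ii)] For arbitrary $K$ and $L$, they can be answered for all labels in
time
\[
O\bigl(NM(\log NM+L\,K^{\min(L-1,\,3)})\bigr).
\]
\item[(iii)] For $L=2$ and arbitrary $K$, Q1 can be answered in time $O(NM)$.
\end{enumerate}
\end{theorem}

\begin{figure}[t]
\centering\small
\begin{tabular}{llll}
\hline
Parameters & Query & Karla\v{s} et al.~\cite{K} & Theorem~\ref{thm:main}\\
\hline
$K=1$, $L=2$ & Q1/Q2 & $NM\log NM$ & $NM\log NM$\\
$K,L$ constant & Q1/Q2 & $NM(\log NM+K^2\log N)$ & $NM\log NM$\\
$K,L$ arbitrary & Q1/Q2 & $NM(\log NM+K^2\log N+V)$
  & $NM(\log NM+LK^{\min(L-1,3)})$\\
$K$ arbitrary, $L=2$ & Q1 & $NM+N\log K+K$ & $NM$\\
\hline
\end{tabular}
\caption{Running times in $O(\cdot)$. The term
$V=\min\{L+\binom{L+K-1}{K},\,L^2K^3\}$ takes the better of the bounds in
Appendices A.2 and A.3 of~\cite{K}.}
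\label{fig:summary}
\end{figure}

Figure~\ref{fig:summary} lists the original bounds. To see that (ii) implies
the third row, we check that $LK^{\min(L-1,3)}=O(V)$. The comparison with
$L^2K^3$ is immediate. For $L\le3$ the binomial coefficient is at least
$K^{L-1}/2$, and for $L\ge4$,
\[
\binom{L+K-1}{K}=\frac{L(L+1)\cdots(L+K-1)}{K!}
\ \ge\ \frac L4\binom{K+3}{3}\ \ge\ \frac{LK^3}{24}.
\]

\stitle{\emph{Structure of This Section.}}
Section~\ref{sec:tt} presents the TT (TallyTransfer) algorithm, which gives
(i) and (ii). Section~\ref{sec:os} presents the OS (OrderStatistic) algorithm,
which gives (iii).

\subsection{TT Algorithm}\label{sec:tt}

\subsubsection{One Building Block}

\paragraph*{Setup}
Scan all candidates from the most similar to the least similar. Every world
holds a running tally, initially $0$. When $x\in\C_i$ is scanned, each world
that picks $x$ and has fewer than $K$ votes adds $e_{y_i}$ to its tally. At
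the end, each world holds the tally of its $K$ nearest neighbors.

For $|\gamma|\le K$, let $p(\gamma)$ be the number of worlds that hold
$\gamma$ just before $x$ is scanned. Let $q(\gamma)$ be the number of these
that move when $x$ is scanned. Thus $q(\gamma)=0$ if $|\gamma|=K$. We also set
$q=0$ on vectors with a negative entry.

\paragraph*{Building Block: Transfer Rule}
Suppose that $a$ candidates of $\C_i$ were scanned before $x$, and that
$b=|\C_i|-a$ were not. Sorting the worlds that hold $\gamma$ by their pick
from $\C_i$ gives (Lemma~\ref{lem:transfer})
\begin{equation}\label{eq:transfer}
p(\gamma)=b\,q(\gamma)+a\,q(\gamma-e_{y_i})\qquad\text{for }|\gamma|<K.
\end{equation}
Here $b\ge1$, because $x$ itself is among the $b$ candidates. We can therefore
solve for $q$ in order of increasing $|\gamma|$, and then move $q(\gamma)$
worlds from $\gamma$ to $\gamma+e_{y_i}$.

\subsubsection{Constant $K$ and $L$}

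Algorithm~\ref{alg:tt} applies the transfer rule once per candidate.

\begin{algorithm}[ht]
\small
\caption{Algorithm \textbf{TT} for Q2.}\label{alg:tt}
\begin{algorithmic}[1]
\REQUIRE incomplete dataset $\D$; test example $t$.
\ENSURE $Q2(\D,t,l)$ for every $l\in[L]$.
\STATE $p(0)\gets\prod_i|\C_i|$; all other entries of $p$, and all counters
$a_i$, start at $0$;
\FORALL{candidates $x$ by decreasing similarity, where $x\in\C_i$}
  \STATE $q(\gamma)\gets\bigl(p(\gamma)-a_i\,q(\gamma-e_{y_i})\bigr)
  /(|\C_i|-a_i)$ for all $|\gamma|<K$, by increasing $|\gamma|$;
  \STATE $p(\gamma)\gets p(\gamma)-q(\gamma)+q(\gamma-e_{y_i})$ for all
  $|\gamma|\le K$;
  \STATE $a_i\gets a_i+1$;
\ENDFOR
\RETURN for each $l$, the sum of $p(\gamma)$ over $|\gamma|=K$ with
$\win(\gamma)=l$.
\end{algorithmic}
\end{algorithm}

\begin{example}\label{ex:run}
Let $K=L=2$. Let $\C_1$ have label $1$ and similarities $\{5,2\}$. Let $\C_2$
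and $\C_3$ have label $2$ and similarities $\{6,4\}$ and $\{3,1\}$. The entry
$p(2,0)$ stays zero, and the others evolve as follows.
\[
\begin{array}{l|ccc|cc}
\text{after scanning}&p(0,0)&p(1,0)&p(0,1)&p(1,1)&p(0,2)\\ \hline
\text{nothing}&8&0&0&0&0\\
6&4&0&4&0&0\\
5&2&2&2&2&0\\
4&0&0&4&4&0\\
3&0&0&2&4&2\\
2\text{ and }1&0&0&0&6&2
\end{array}
\]
At similarity $4$, for instance, $a=b=1$, so $q(0,0)=q(1,0)=2$ and
$q(0,1)=2-q(0,0)=0$. In the end six worlds predict label $1$ (by the tie rule)
and two predict label $2$.
\end{example}

\noindent\textbf{(Complexity)}
Sorting takes $O(NM\log NM)$ steps. The table has $\binom{K+L}{L}=O(1)$
entries, so each of the at most $NM$ iterations takes constant time. With
Theorem~\ref{thm:tt}, this proves Theorem~\ref{thm:main}(i).

\subsubsection{Arbitrary $K$ and $L$}\label{sec:general}

When the table is large, we store it one label at a time. Let $\D_h$ consist
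of the examples with label $h$. If there are none, $\D_h$ has one world, the
empty one. A running tally in $\D_h$ is a single number, so the table of
$\D_h$ is an array $p_h(0),\dots,p_h(K)$, initialized as in line~1.

When a candidate $x$ with label $y$ is scanned, we run lines 3--5 on $p_y$
alone, obtaining transfer numbers $q_y$. For $0\le c\le K$, put
\[
w_y(c)=q_y(c-1),\qquad w_h(c)=p_h(c)\quad(h\ne y).
\]
The number of worlds of $\D$ that receive their $K$-th vote at this step and
predict $l$ is then (Theorem~\ref{thm:general})
\begin{equation}\label{eq:arrive}
S_l=\sum_{|\gamma|=K,\ \win(\gamma)=l}\ \prod_{h=1}^L w_h(\gamma_h).
\end{equation}
For each $l$, we return the sum of $S_l$ over all steps.

\paragraph*{Efficient Implementation}
Label $l$ wins with $c$ votes exactly when every smaller label has at most
$c-1$ votes, every larger label has at most $c$, and these other labels have
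$K-c$ votes in total. Write $W_{h,c}(z)=\sum_{j=0}^{c}w_h(j)z^j$, and let
$[z^m]$ denote the coefficient of $z^m$. Then
\begin{equation}\label{eq:vote}
S_l=\sum_{c=1}^{K}w_l(c)\;[z^{K-c}]
\Bigl(\prod_{h<l}W_{h,c-1}(z)\Bigr)\Bigl(\prod_{h>l}W_{h,c}(z)\Bigr).
\end{equation}

\noindent\textbf{(Complexity)}
Sorting and initialization take $O(NM\log NM+LK)$ steps. Each candidate then
costs the following.
\begin{itemize}
\item Updating $p_y$ takes $O(K)$ steps.
\item For $L\le3$ we evaluate~\eqref{eq:arrive} directly, in $O(K^{L-1})$
steps.
\item For $L\ge4$ we use~\eqref{eq:vote}. For fixed $c$, the two brackets are
prefix and suffix products, so $O(L)$ multiplications modulo $z^K$ serve all
$l$. Each multiplication takes $O(K^2)$ steps. The total over $c$ is
$O(LK^3)$.
\end{itemize}
With Theorem~\ref{thm:general}, this proves Theorem~\ref{thm:main}(ii).

\subsection{OS Algorithm}\label{sec:os}

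\paragraph*{Key Idea}
With two labels, the winner is the first label to reach its quota of votes.
The quotas are $k_1=\lceil K/2\rceil$ and $k_2=\lfloor K/2\rfloor+1$. A label
is therefore certain exactly when its latest possible finish precedes the
other label's earliest possible finish.

\paragraph*{Efficient Algorithm}
For each label $l$, compute
\begin{align*}
\tau_l^-&=\text{the $k_l$-th largest of the values }
  \min\nolimits_{x\in\C_i}s(x)\text{ with }y_i=l,\\
\tau_l^+&=\text{the $k_l$-th largest of the values }
  \max\nolimits_{x\in\C_i}s(x)\text{ with }y_i=l.
\end{align*}
Both are $-\infty$ if fewer than $k_l$ examples have label $l$. If $h$ is the
other label, then (Theorem~\ref{thm:os})
\begin{equation}\label{eq:os}
Q1(\D,t,l)\text{ is true}\iff\tau_l^->\tau_h^+.
\end{equation}

\begin{example}
In Example~\ref{ex:run}, $k_1=1$ and $k_2=2$. Since $\tau_1^-=2<3=\tau_2^+$,
label $1$ is not certain. Ruling out the candidate of similarity $3$ lowers
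$\tau_2^+$ to $1$ and makes label $1$ certain.
\end{example}

\noindent\textbf{(Complexity)}
The minima and maxima take $O(NM)$ steps. The $k$-th largest of $n$ values can
be found in $O(n)$ worst-case time, uniformly in $k$~\cite{BFPRT}. With
Theorem~\ref{thm:os}, this proves Theorem~\ref{thm:main}(iii). Using a heap in
place of~\cite{BFPRT} already gives the bound of~\cite{K}.

\section{Related Work}\label{sec:related}

\stitle{Certain Answers and Certain Predictions.}
The CP framework descends from certain answers~\cite{AHV} and consistent query
answering~\cite{ABC}. The two queries and their tractability for KNN are due
to Karla\v{s} et al.~\cite{K}, whose counting algorithm also scans the sorted
candidates. The product in~\eqref{eq:arrive} is their label tally support, and
\eqref{eq:vote} is a polynomial form of the grouping in their Appendix~A.3.
Their tree needs no division, which may be an advantage in floating-point
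arithmetic. Our analysis concerns exact counts.

Fan and Koutris~\cite{FK} prove dichotomies for both queries in the broader
setting of repairs under functional dependencies. For a primary key they check
certainty in linear time from the sorted order, with any number of labels, by
pruning and an exchange argument. Their counting algorithm is exponential in
the number of labels, so it does not yield Theorem~\ref{thm:main}(ii).

\stitle{Ranking in Probabilistic Databases.}
Chang, Yu, and Qin~\cite[Eq.~(7)]{CYQ} and Bernecker et
al.~\cite[Eq.~(5)]{B} compute rank probabilities in one scan by solving a
two-term recurrence that removes one object's contribution. This is the
one-label case of~\eqref{eq:transfer}, and it is the closest antecedent of our
argument. These works concern ranks rather than the outcome of a vote.
Extracting such quantities from products of polynomials is also standard; see
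Li, Saha, and Deshpande~\cite{LSD}.

\stitle{Classification of Uncertain Data.}
Angiulli and Fassetti~\cite[Proposition~2.6]{AF} show, for odd $K$, that the
binary KNN rule compares the $\lceil K/2\rceil$-th neighbors of the two
classes. They use this to express class probabilities as integrals. The first
half of the proof of Theorem~\ref{thm:os} is their observation, extended to
even $K$.

\section{Conclusion}\label{sec:concl}

We reproved the efficiency of both CP queries for nearest neighbor
classifiers, with running times at least as good as the original ones.
Counting rests on the identity~\eqref{eq:transfer}, which lets a table of
running tallies update itself. Binary checking is the
comparison~\eqref{eq:os}.

\appendix

\section{The TT Algorithm for Q2}\label{app:tt}

\subsection{Proof of Correctness}

\begin{alemma}\label{lem:transfer}
Identity~\eqref{eq:transfer} holds at every step of the scan, for every
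incomplete dataset, including one with fewer than $K$ examples.
\end{alemma}

\begin{proof}
Consider the moment just before $x\in\C_i$ is scanned. For $|\gamma|<K$, a
world holds $\gamma$ exactly when its scanned picks have label counts
$\gamma$. It then moves exactly when it picks $x$. Since $x$ is still
unscanned, $q(\gamma)$ is the number of ways to pick from the sets \emph{other
than} $\C_i$ so that the scanned picks have label counts $\gamma$.

A world holds $\gamma$ in one of two ways. It picks one of the $b$ unscanned
candidates of $\C_i$ and the other sets supply $\gamma$, or it picks one of
the $a$ scanned candidates and the other sets supply $\gamma-e_{y_i}$. These
cases contain $b\,q(\gamma)$ and $a\,q(\gamma-e_{y_i})$ worlds, respectively.
\end{proof}

\begin{atheorem}\label{thm:tt}
Algorithm~\ref{alg:tt} returns $Q2(\D,t,l)$ for every $l$.
\end{atheorem}

\begin{proof}
Initially all worlds hold $0$, so line~1 sets $p$ correctly. If $p$ is correct
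before a step, line~3 computes $q$ by Lemma~\ref{lem:transfer}. Line~4
subtracts the worlds that leave each tally and adds those that arrive, so $p$
remains correct. After the scan, each world holds the tally of its $K$ nearest
neighbors, and line~6 adds up the worlds won by each label.
\end{proof}

\subsection{Extension to Arbitrary $K$ and $L$}

\begin{atheorem}\label{thm:general}
The algorithm of Section~\ref{sec:general} returns $Q2(\D,t,l)$ for every $l$.
\end{atheorem}

\begin{proof}
The induction just given, applied to each $\D_h$, shows that the arrays $p_h$
and $q_y$ are correct. Let $x$ have label $y$, and let $|\gamma|=K$. We claim
that $\prod_h w_h(\gamma_h)$ worlds of $\D$ arrive at $\gamma$ when $x$ is
scanned.

If $\gamma_y=0$, none arrive, and $w_y(0)=0$. Otherwise, a world arrives
exactly when it picks $x$ and its previously scanned picks have label counts
$\gamma-e_y$. These counts are all below $K$. The condition is therefore met
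by $q_y(\gamma_y-1)$ choices in $\D_y$ and by $p_h(\gamma_h)$ choices in each
other $\D_h$. A world of $\D$ is an arbitrary combination of one world from
each $\D_h$, which proves the claim.

Since $K\le N$, every world receives its $K$-th vote at exactly one step, and
its tally never changes afterwards. Summing~\eqref{eq:arrive} over the steps
thus counts each world that predicts $l$ once.
\end{proof}

\section{The OS Algorithm for Q1}\label{app:os}

\subsection{Proof of Correctness}

\begin{atheorem}\label{thm:os}
For $L=2$ and $\{l,h\}=\{1,2\}$, equivalence~\eqref{eq:os} holds.
\end{atheorem}

\begin{proof}
Let $\tau_l(D)$ be the $k_l$-th largest similarity among the picks of label
$l$ in a world $D$, or $-\infty$ if there are too few. Define $\tau_h(D)$
likewise. A label wins exactly when it meets its quota among the top $K$. If
$l$ wins, then its $k_l$-th pick is in the top $K$, while the $k_h$-th pick of
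$h$ is outside the top $K$ or does not exist. Hence $\tau_l(D)>\tau_h(D)$. If
$h$ wins, the reverse inequality holds for the same reason. So $l$ wins if and
only if $\tau_l(D)>\tau_h(D)$.

An order statistic is nondecreasing in each argument, so every world satisfies
$\tau_l(D)\ge\tau_l^-$ and $\tau_h(D)\le\tau_h^+$. Both are equalities in the
world that picks the least similar candidates for label $l$ and the most
similar ones for label $h$. Thus $l$ wins in every world if and only if
$\tau_l^->\tau_h^+$.
\end{proof}

\end{document}
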